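# Optimal Kernels for Light-Tailed Densities: A Short Proof of Compact Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Trosset (1991) studied the probability density kernel that minimizes, at a fixed sample size $n$, the expected squared error of a kernel density estimator in the Sobolev space $W^{1,2}$. His main theorem asserts that this kernel has compact support when the true density is symmetric and has sufficiently light tails. We give a short, self-contained proof that uses no multiplier theorem and no approximating problems. It applies to every density in $W^{1,2}$ whose moment generating function is finite everywhere, symmetric or not, and to every $n\ge2$. The assertion fails for $n=1$. For an arbitrary density in $W^{1,2}$, we also obtain compact support for all sufficiently large $n$.

**Keywords:** Density estimation, optimal kernel, compact support, variational inequality.

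## 1 Introduction

The kernel estimators of Rosenblatt (1956) and Parzen (1962) leave the shape of the kernel to the user. The best known recommendation, that of Epanechnikov (1969), is a compactly supported kernel derived from an asymptotic criterion. Watson and Leadbetter (1963) worked instead with a fixed sample size. Given independent observations $X_1,\dots,X_n$ with density $f$, they minimized the expected squared $L^2$ error of

$$\hat f_n(x):=\frac1n\sum_{i=1}^n K(x-X_i)$$

over all square-integrable $K$. Their solution can take negative values.

Trosset (1991) required $K$ to be a probability density. He measured error in the Sobolev space $W=W^{1,2}(\mathbb R)$, with inner product $\langle u,v\rangle=\int(uv+u'v')$ and norm $\|\cdot\|$. This gives the problem

$$\text{(CWL)}\qquad \underset{K\in W}{\text{minimize}}\quad J(K):=E\|\hat f_n-f\|^2\qquad\text{subject to}\quad K\ge0,\quad \int K=1 .$$

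The criterion is finite only if $f\in W$, which we assume throughout. His main result (Theorem 4.1 of the report) states that the solution has compact support if $f$ is symmetric about some point and $f'(x)/f(x)\to\infty$ as $x\to-\infty$. One must understand $n\ge2$ here, since for $n=1$ the normal density is a counterexample.

Trosset's argument, the only earlier one that we know, applies the multiplier theorem of Tapia and Trosset (1991) to a two-parameter family of truncated problems. It then passes to two successive limits, simplifies the resulting conditions by symmetry, and estimates a ratio of convolution tails.

Our proof has three short steps.

1. For a light-tailed $f$, the unconstrained optimum is not a probability density (Lemma 2.1).
2. Whenever the unconstrained optimum is not a density, the multiplier of the mass constraint is positive (Lemma 3.1).
3. A positive multiplier makes the kernel uniformly convex on the remote part of the set where it is positive, so that set is bounded (Lemma 4.1).

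The second step rests on the fact that the reproducing kernel of $W$ is the double exponential density, which is itself an admissible kernel.

Several ingredients are borrowed. The operator $\Psi$ below is Trosset's. Relaxing a mass constraint to an inequality is familiar from Thomas–Fermi theory (Lieb and Simon, 1977). The principle behind the third step, that a source term negative at infinity gives the solution of a variational inequality compact support, is due to Brézis (1974). We prove the case that we need by the comparison with a parabola used in Caffarelli's (1977) nondegeneracy lemma; see Figalli (2018).

## 2 The Unconstrained Problem

Write $\bar u(x):=u(-x)$. We use three elementary facts about $W$.

- Its elements are locally absolutely continuous and vanish at infinity.
- If $\rho\in L^1$ and $u,v\in W$, then $\|\rho*u\|\le\|\rho\|_{L^1}\|u\|$ and $\langle\rho*u,v\rangle=\langle u,\bar\rho*v\rangle$.
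- If $u,v\in W$, then $(u*v)''=u'*v'$. As a convolution of two $L^2$ functions, this is continuous and vanishes at infinity.

Put $r:=(n-1)/n$ and $g:=f*\bar f$, so that $g$ is an even probability density in $W$. The estimator averages $n$ independent elements of $W$, each with mean $K*f$ and norm $\|K\|$. Splitting the error into bias and variance gives

$$J(K)=\|K*f-f\|^2+\frac{\|K\|^2-\|K*f\|^2}{n}=\|f\|^2-2\langle g,K\rangle+Q(K),\tag{2.1}$$

where $Q(K):=\|K\|^2/n+r\|K*f\|^2$. Thus $J$ is strictly convex, and its gradient at $K$ is $-2\Psi K$, where

$$\Psi K:=g-r\,K*g-\frac1nK .$$

The unconstrained optimum is therefore characterized by $\Psi K=0$. In terms of Fourier transforms $\Phi$, this is Watson and Leadbetter's formula

$$\Phi_K=\frac{n|\Phi_f|^2}{1+(n-1)|\Phi_f|^2}.\tag{2.2}$$

For $\rho\ge0$, write $M_\rho(t):=\int e^{tx}\rho(x)\,dx$.

**Lemma 2.1** *Suppose that $n\ge2$ and that $M_f(t)<\infty$ for all real $t$. Then no probability density $K\in W$ satisfies $\Psi K=0$.*

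**Proof.** If one did, then $g\ge r\,K*g$, and Tonelli's theorem would give $M_g\ge rM_KM_g$. Since $M_g(t)=M_f(t)M_f(-t)$ is finite and positive, it would follow that $M_K(t)\le1/r$ for all $t$. But $M_K(t)+M_K(-t)=2\int\cosh(tx)K(x)\,dx\to\infty$ as $t\to\infty$. □

## 3 The Constrained Problem

The probability densities do not form a closed subset of $W$, so we first minimize $J$ over

$$C:=\Big\{p\in W:\ p\ge0,\ \int p\le1\Big\}.$$

This set is convex, and it is closed by Fatou's lemma. Because $\|p\|^2/n\le Q(p)\le\|p\|^2$, formula (2.1) shows that $J$ is, up to a constant, the squared distance to a fixed point in an equivalent Hilbert norm. By the projection theorem, $J$ has a unique minimizer on $C$. From now on $K$ denotes this minimizer, and

$$\psi:=\Psi K,\qquad\lambda:=\langle\psi,K\rangle,\qquad U:=\{x:K(x)>0\}.$$

Differentiating $J$ along the segment from $K$ to $p\in C$ gives $\langle\psi,p-K\rangle\le0$. By scaling,

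$$\langle\psi,p\rangle\le\lambda\int p\qquad\text{for all nonnegative integrable }p\in W.\tag{3.1}$$

**Lemma 3.1**

(a) *Either $\psi\equiv0$ or $\lambda>0$.*

(b) *$\int K=1$, so $K$ is the unique solution of problem* (CWL).

(c) *On the open set $U$, $\psi$ is twice continuously differentiable and $\psi''=\psi-\lambda$.*

**Proof.** Let $m:=\int K\le1$. The function $\psi$ is continuous and integrable, and

$$\int\psi=1-rm-\frac mn=1-m\ge0 .$$

If $\psi\equiv0$, then $m=1$. Otherwise $\psi(y)>0$ for some $y$. The density $G_y(x):=\frac12e^{-|x-y|}$ belongs to $W$ and satisfies

$$\langle\psi,G_y\rangle=\int_{-\infty}^y(\psi G_y)'-\int_y^\infty(\psi G_y)'=\psi(y).$$

Hence (3.1) with $p=G_y$ gives $\lambda\ge\psi(y)>0$. Then (3.1) with $p=K$ gives $\lambda\le\lambda m$, so again $m=1$. This proves (a) and (b).

If $\varphi\in C_c^\infty(U)$, then $p=K+\epsilon\varphi$ is nonnegative for small $\epsilon$ of either sign. Equality holds in (3.1) at $\epsilon=0$, so $\langle\psi,\varphi\rangle=\lambda\int\varphi$. That is, $\psi''=\psi-\lambda$ on $U$ in the sense of distributions. The right side is continuous, and (c) follows. □

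Lemma 3.1 is all that Section 4 requires. The rest of this section records the multiplier conditions, for comparison with Trosset's Theorem 3.1.

**Theorem 3.1** *A probability density $\kappa\in W$ solves problem* (CWL) *if and only if, for some real $\ell$, the distribution $\ell-\Psi\kappa+(\Psi\kappa)''$ is a nonnegative measure that gives no mass to $\{\kappa>0\}$.*

**Proof.** The distribution acts by $L(p):=\ell\int p-\langle\Psi\kappa,p\rangle$. Necessity, with $\ell=\lambda$, follows from (3.1) and Lemma 3.1(c).

Conversely, mollification shows that $L(p)\ge0$ for every nonnegative, compactly supported $p\in W$, with equality if the support lies in $\{\kappa>0\}$. For any density $p\in W$, the function $(p-\epsilon)_+$ has compact support in $\{p>0\}$ and tends to $p$ in $W$ and in $L^1$ as $\epsilon\downarrow0$. Hence $L(p)\ge0=L(\kappa)$, that is, $\langle\Psi\kappa,p-\kappa\rangle\le0$. By convexity, $\kappa$ is optimal. □

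Trosset's conditions have $\psi+\psi'$ in place of $\psi-\psi''$, and so require $\psi+\psi'$ to be constant on $U$. This is false under the hypotheses of Lemma 2.1, which give $\lambda>0$. Indeed, $K$ and $\psi$ are even by uniqueness, so constancy would force $\psi'=0$ on $U$, and then $\psi=\lambda$ on $U$ by (c). For $y\in U$, the everywhere positive density $G_y$ would attain equality in (3.1). The proof of (c), with $G_y$ in place of $K$, would then give $\psi''=\psi-\lambda$ on the whole line. The only bounded solution is $\psi\equiv\lambda$, which does not vanish at infinity.

## 4 Properties of Optimal Kernels

**Lemma 4.1** *If $\psi\not\equiv0$, then $K$ has compact support.*

**Proof.** By Lemma 3.1(a), $c:=n\lambda/4$ is positive. We have $K=n(h-\psi)$, where

$$h:=g-r\,K*g=(f-r\,K*f)*\bar f .$$

As $h$ is a convolution of two elements of $W$, $h''$ is continuous and vanishes at infinity. By Lemma 3.1(c),

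$$K''=4c+n(h''-\psi)\qquad\text{on }U .$$

Hence there is an $R$ such that $K''(x)>2c$ whenever $x\in U$ and $|x|>R$.

Given $y\in U$, let $x$ maximize the function $z\mapsto K(z)-c(z-y)^2$ over $\mathbb R$. Then

$$K(x)-c(x-y)^2\ge K(y)>0 ,$$

so $x\in U$ and $|x-y|\le(\max K/c)^{1/2}$. At the maximum $K''(x)\le2c$, so $|x|\le R$. Therefore $|y|\le R+(\max K/c)^{1/2}$, and $U$ is bounded. □

The main theorem follows at once.

**Theorem 4.1** *Let $n\ge2$, and let $f\in W$ be a probability density with $M_f(t)<\infty$ for all real $t$. Then the unique solution of problem* (CWL) *has compact support. The condition on $M_f$ holds, in particular, if $f$ is symmetric about some point and $f'(x)/f(x)\to\infty$ as $x\to-\infty$.*

**Proof.** By Lemma 3.1(b), $K$ is a probability density. Lemma 2.1 gives $\psi\not\equiv0$, and Lemma 4.1 applies.

For the last assertion, fix $t>0$. On some half-line $(-\infty,a]$ we have $f'\ge tf$, so $e^{-tx}f(x)$ is nondecreasing there. Thus $f(x)=O(e^{-t|x|})$ as $x\to-\infty$, and by symmetry also as $x\to+\infty$. Since $t$ is arbitrary, $M_f$ is finite everywhere. □

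This completes the proof of Trosset's theorem. We close the section by examining its hypotheses.

The restriction $n\ge2$ is necessary. If $n=1$, then $\Psi g=0$, so $K=g$, which is normal when $f$ is normal.

For fixed $n\ge2$, no single exponential moment suffices. Let $N_s$ be the centered normal density with variance $s$. Following the series construction in Section 2 of Trosset's report, put

$$f:=n^{-1/2}\sum_{k=0}^\infty\binom{2k}{k}\Big(\frac r4\Big)^kN_{2k+1}.$$

This is an even density in $W$, with $\Phi_f(t)^2=e^{-t^2}/\big(n-(n-1)e^{-t^2}\big)$. By (2.2), its optimal kernel is $N_2$. Yet $M_f(t)<\infty$ whenever $re^{t^2}<1$, and rescaling $f$ makes this interval as long as we please.

That example depends on $n$. If $f$ is fixed and $n$ is large, no tail condition is needed.

**Theorem 4.2** *For every probability density $f\in W$ there is an $n_0$ such that the solution of problem* (CWL) *has compact support for all $n\ge n_0$.*

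**Proof.** Suppose not. By Lemma 4.1, $\psi\equiv0$ for infinitely many $n$. Put $\gamma:=|\Phi_f|^2$. For each such $n$, (2.2) shows that the characteristic function $\Phi_K$ is real and

$$1-\Phi_K=\frac{1-\gamma}{1+(n-1)\gamma}.$$

Choose $\delta>0$ with $\gamma\ge\frac12$ on $[-\delta,\delta]$. On that interval, $1-\Phi_K\le1/n$. For a positive integer $k$, the inequality $|\sin kx|\le k|\sin x|$ yields the classical bound $1-\Phi_K(ks)\le k^2(1-\Phi_K(s))$. Hence

$$1-\gamma(t)\le k^2\Big(\frac1n+\gamma(t)\Big)\qquad\text{for }|t|\le k\delta .$$

Letting $n\to\infty$ gives $\gamma\ge1/(1+k^2)$ on $[-k\delta,k\delta]$. Therefore

$$\int t^2\gamma(t)\,dt\ge\frac{2k^3\delta^3}{3(1+k^2)}$$

for every $k$. By Plancherel's theorem, this contradicts $f'\in L^2$. □

## 5 Discussion

The proof of Theorem 4.1 consists of Lemmas 2.1, 3.1 and 4.1. Together they show that, for any density in $W$, the best probability density kernel either coincides with Watson and Leadbetter's kernel or has compact support. Light tails serve only to exclude the first possibility, and symmetry serves only to transfer Trosset's hypothesis from one tail to the other.

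The argument also avoids three steps of the 1991 report that do not hold as written. (We have not consulted any later version.) The first is the closedness of the set of densities in $W$: for a density $p\in W$, the densities $\epsilon p(\epsilon x)$ tend to zero in $W$ as $\epsilon\downarrow0$. The second is the form of the multiplier condition, corrected in Theorem 3.1. The third is the identity $(f*\bar f)(x)=f(\theta+x/2)$ for $f$ symmetric about $\theta$, used in the tail estimate, whose right side integrates to two. Theorem 4.1 shows that the report's conclusion about compact support is nevertheless correct for every $n\ge2$.

## References

[1] Brézis, H. (1974). Solutions with compact support of variational inequalities. *Russian Mathematical Surveys*, 29(2):103–108.

[2] Caffarelli, L.A. (1977). The regularity of free boundaries in higher dimensions. *Acta Mathematica*, 139:155–184.

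[3] Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and its Applications*, 14:153–158.

[4] Figalli, A. (2018). Free boundary regularity in obstacle problems. *Journées Équations aux Dérivées Partielles*, Exposé no. II.

[5] Lieb, E.H., and B. Simon (1977). The Thomas–Fermi theory of atoms, molecules and solids. *Advances in Mathematics*, 23:22–116.

[6] Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33:1065–1076.

[7] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27:832–837.

[8] Tapia, R.A., and M.W. Trosset (1991). Extending the Farkas lemma approach to necessity conditions to infinite programming. Technical Report 91-25, Department of Mathematical Sciences, Rice University.

[9] Trosset, M.W. (1991). Optimal shapes for kernel density estimation: An historical footnote. Technical Report TR91-28, Rice University.

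[10] Watson, G.S., and M.R. Leadbetter (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics*, 34:480–491.
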